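# Cauchy Steady States and a Sharp Threshold for O(n) Prediction in Time-Varying Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $O(n)$ algorithms of Rostami and Kia predict the motion of a time-varying minimizer from the time derivative of the cost, and skip the prediction when the gradient norm is below a threshold $\epsilon$. We ask what steady state this prediction produces. We answer for generic smooth strongly convex costs in every dimension, as the sampling period $\delta$ tends to zero, when the time derivative is read with an arbitrarily small relative noise. There is an explicit critical threshold of order $\delta$. Above it, the prediction switches off permanently and the algorithm becomes gradient descent. Below it, the error collapses onto the eigenvector of the smallest Hessian eigenvalue, has size $\sqrt\delta$, and follows a scale mixture of Cauchy laws. The mixture becomes a single explicit Cauchy law as the noise vanishes. In this regime the peak error does not tend to zero with $\delta$.

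*Keywords:* time-varying optimization, prediction-correction, Boole transformation, heavy tails

## 1 Introduction

Controllers and estimators that run on streaming data must often follow the minimizer
$$x^\star_t=\arg\min_{x\in\mathbb R^n}f(x,t),\qquad t\ge0,\tag{1}$$
from samples taken at times $t_k=k\delta$. Gradient descent follows it at distance $O(\delta)$. Classical predictors reduce this lag, but they invert the Hessian.

Rostami and Kia [1] proposed an $O(n)$ alternative. It moves against the gradient by the amount that lowers the linearized cost by $\delta|\nabla_tf|$. This step divides by $\|\nabla_xf\|^2$, so it is skipped when $\|\nabla_xf\|<\epsilon$. The prediction is therefore singular at the very point that the algorithm seeks. We ask where the iterates settle, and how the answer depends on $\epsilon$.

*Literature review*

The tracking error of gradient descent is analyzed in [2,3], and Hessian-based prediction in [4]. Other Hessian-free predictors use normalized gradient steps [5] or extrapolation [6], and neither has this singularity. For the predictor of [1], the available guarantee is an upper bound of order $\delta+\delta^2/\epsilon^2$ on the ultimate cost gap [1, Theorems 4.1 and 4.2].

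The same singularity occurs in Polyak's stepsize when the optimal value is underestimated. For that method, Orabona and D'Orazio [7] prove that the minimizer is unstable, exhibit cycles, and prove nonconvergence from almost every starting point on scalar quadratics. In ergodic theory, the generalized Boole maps $w\mapsto aw-b/w$, with $0<a<1$ and $b>0$, are known to preserve a Cauchy law [8,9]. These are the closest earlier results. The invariant laws they provide concern autonomous maps of one variable.

Heavy tails have also been derived for stochastic gradients [10] and for gradient descent with added chaotic perturbations [11]. On a static cost, gradient descent generically aligns with the eigenvector of the smallest Hessian eigenvalue as it converges [12,13]. On a moving cost it loses this alignment.

*Statement of contribution*

We locate the critical threshold exactly and identify the steady state on both sides of it. The results hold in every dimension, for nonquadratic time-varying costs, and from every initial condition. To our knowledge, this is the first limit law for a stepsize of this type in more than one dimension. The main step is to show that a Cauchy-distributed motion along one Hessian eigenvector excites every direction of smaller curvature and damps every direction of larger curvature.

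We borrow three general ideas: invasion rates from stochastic population models [14], changes of measure from asymptotic coupling [15], and weak-convergence averaging [16]. The proofs of the two theorems are in the appendix.

## 2 Preliminaries

Write $f^\star(t)=f(x_t^\star,t)$ and
$$H(t)=\nabla_{xx}f(x_t^\star,t),\qquad u(t)=\dot x^\star_t,\qquad c(t)=|\dot f^\star(t)|=|\nabla_tf(x^\star_t,t)|.$$
The eigenvalues of $H(t)$ are $\lambda_1(t)\le\dots\le\lambda_n(t)$. The letter $X$ denotes a standard Cauchy variable independent of everything else. The letter $C$ denotes positive constants independent of $\delta$ and $k$, and $\delta$ is always taken small enough.

**Assumption 2.1** *(Regularity).* The cost $f$ is $C^3$, and $mI\preceq\nabla_{xx}f\preceq MI$ and $\|\nabla_{xt}f\|\le K_2$ everywhere, with $m>0$.

**Assumption 2.2** *(Nondegeneracy).* At every $t$ in an interval $\mathcal T=[T_0,T_1]$, we have $c(t)>0$, the eigenvalue $\lambda_1(t)$ is simple, and its unit eigenvector $v(t)$ satisfies $v(t)^\top u(t)\ne0$.

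We choose $v$ of class $C^1$ and put $P=I-vv^\top$. The curve $x_t^\star$ is $C^2$, with $\|u\|\le K_2/m$. Let $G(t)$ be the third $x$-derivative of $f$ at $(x^\star_t,t)$. Uniformly for bounded $t$,
$$\nabla_xf(x_t^\star+e,t)-H(t)e=\begin{cases}\tfrac12G(t)[e,e]+o(\|e\|^2)&\text{as }e\to0,\\ O(\|e\|^2)&\text{for all }e.\end{cases}\tag{2}$$

We also need the following classical identity [8].

**Lemma 2.1** *(Boole maps preserve Cauchy laws).* For $s,b>0$, the variable $sX-b/(sX)$ has the law of $(s+b/s)X$. Consequently,
$$\mathbb E\log|1-b/(sX)^2|=\log(1+b/s^2).$$

*Proof.* For $\omega>0$, the function $y\mapsto e^{i\omega(y-b/y)}$ is bounded and holomorphic in the upper half-plane. By Poisson's formula, its mean at $sX$ equals its value at $is$, which is $e^{-\omega(s+b/s)}$. This identifies the law. For the second claim, take $\mathbb E\log|\cdot|$ and subtract $\mathbb E\log|sX|$. ∎

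## 3 Objective statement

Fix $0<\alpha<1/M$ and put $\rho=1-\alpha m$. With $g_k=\nabla_xf(x_k,t_k)$, we study
$$\begin{aligned}
\textsf{Prediction:}\quad&x^-_{k+1}=x_k-\gamma_kg_k,\qquad \gamma_k=\begin{cases}\delta\,\xi_ka_k/\|g_k\|^2,&\|g_k\|\ge\epsilon,\\0,&\|g_k\|<\epsilon,\end{cases}\\
\textsf{Update:}\quad&x_{k+1}=x_{k+1}^--\alpha\nabla_xf(x^-_{k+1},t_{k+1}).
\end{aligned}\tag{3}$$
Step $k$ is *active* in the first case and *idle* in the second. We allow either
$$a_k=|\nabla_tf(x_k,t_k)|\qquad\text{or, for }k\geq 1,\qquad a_k=|f(x_k,t_k)-f(x_k,t_{k-1})|/\delta.$$
For $\xi_k\equiv1$, these choices give Algorithms 1 and 2 of [1]. The factor $\xi_k$ represents a relative error in reading $a_k$.

**Assumption 3.1** *(Reading noise).* The $\xi_k>0$ are i.i.d., with mean one and a bounded density. The density $p$ of $\log\xi_k$ is positive, continuous and of bounded variation on $\mathbb R$.

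Lognormal noise with arbitrarily small variance satisfies this assumption. The initial point may depend on $\delta$ within a bounded set. The threshold $\epsilon=\epsilon(\delta)$ is bounded and satisfies $\epsilon\ge\delta^q$ for some fixed $q\ge2$.

Put $e_k=x_k-x^\star_{t_k}$, $e_k^-=x_k^--x^\star_{t_k}$ and $d_k=x^\star_{t_{k+1}}-x^\star_{t_k}=\delta u(t_k)+O(\delta^2)$. For $t_k\le T_1$, Assumption 2.1 gives
$$e^-_{k+1}=e_k-\gamma_kg_k-d_k,\qquad(1-\alpha M)\|e^-_{k+1}\|\le\|e_{k+1}\|\le\rho\|e^-_{k+1}\|,\tag{4}$$
$$m\|e_k\|\le\|g_k\|\le M\|e_k\|,\qquad|a_k-c(t_k)|\le K_2\|e_k\|+C\delta.\tag{5}$$

The scaled error $z_k=e_k/\sqrt\delta$ is the natural variable. For example, run Algorithm 1 without noise on $f=\frac12(x-t)^2+t$. While $\epsilon\le|e_k|\le1$, we have exactly
$$z_{k+1}=(1-\alpha)(z_k-1/z_k).\tag{6}$$
This is a Boole map. For $\alpha=1/2$ it is Newton's iteration for the equation $z^2+1=0$, which has no real root. Our objective is to determine what remains of this behavior for general costs and thresholds.

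## 4 The two steady states

Let $\mathcal K=\{k:t_k\in\mathcal T\}$, and define
$$\bar\zeta(t)=-(\alpha H)^{-1}(I-\alpha H)u,\qquad\theta(t)=\|H\bar\zeta\|=\frac{\|(I-\alpha H(t))\,\dot x_t^\star\|}{\alpha}.$$
To first order, $\delta\bar\zeta$ is the lag of gradient descent and $\delta\theta$ is its gradient norm. We call the threshold

- *subcritical* if $\limsup_{\delta\to0}\epsilon/\delta<\min_{\mathcal T}\theta$;
- *supercritical* if $\liminf_{\delta\to0}\epsilon/\delta>\max_{\mathcal T}\theta$.

Note that $0<\theta<\Theta:=K_2/(\alpha m)$ on $\mathcal T$. Our first result needs no noise.

**Lemma 4.1** *(Idle runs and active steps).* Let Assumptions 2.1 and 2.2 hold, and let the $\xi_k$ be any positive numbers.

(a) Fix a sufficiently large $\ell_0$. A step $k\in\mathcal K$ that follows $\ell_0$ consecutive idle steps is active if the threshold is subcritical, and idle if it is supercritical.

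(b) If step $k\in\mathcal K$ is active and $\xi_k=1$, then $\max\{\|e_k\|,\|e_{k+1}\|\}\ge\sqrt\delta/C$.

*Proof.* On an idle step, $\|g_{k+1}\|\le\rho(\|g_k\|+K_2\delta)$. Hence, if $\epsilon\ge\Theta\delta$, one idle step makes all later steps idle.

If $\epsilon\le\Theta\delta$, then $\zeta_k=e_k/\delta$ is bounded on idle steps. There (2) gives $\zeta_{k+1}=(I-\alpha H(t_k))(\zeta_k-u(t_k))+O(\delta)$. The affine part has fixed point $\bar\zeta(t_k)$, so
$$\|\zeta_{k+1}-\bar\zeta(t_{k+1})\|\le\rho\|\zeta_k-\bar\zeta(t_k)\|+C\delta.\tag{7}$$
After $\ell_0$ idle steps we therefore have
$$\big|\,\|g_k\|/\delta-\theta(t_k)\big|\le C(\rho^{\ell_0}+\delta),\tag{8}$$
which proves (a).

For (b), suppose that $\|z_k\|\le s$. By (4) and (5),
$$\|z_{k+1}\|\ge(1-\alpha M)\Big(\frac{c(t_k)}{2Ms}-s-C\sqrt\delta\Big).$$
This exceeds $s$ when $s$ is a small constant. ∎

Thus the noise-free algorithm is worse than gradient descent by a factor of order $\delta^{-1/2}$ or more, at bounded intervals, for as long as it keeps predicting. The next two theorems describe the two outcomes.

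**Theorem 4.1** *(Above the critical threshold).* Let Assumptions 2.1, 2.2 and 3.1 hold, and let the threshold be supercritical. For every $T\in(T_0,T_1)$, the probability that all steps with $t_k\in[T,T_1]$ are idle tends to one as $\delta\to0$.

For the other regime, put
$$\sigma(t)=\frac1{\lambda_1(t)}\sqrt{\frac{(1-\alpha\lambda_1(t))\,|\dot f^\star(t)|}{\alpha}}.$$
Let $S_t>0$ have the stationary law of the recursion
$$S'=(1-\alpha\lambda)S+\alpha\lambda\,\xi/S\tag{9}$$
with $\lambda=\lambda_1(t)$. Lemma 5.1 shows that this law exists and is unique, and that $S_t\to1$ in probability as lognormal noise vanishes.

**Theorem 4.2** *(Below the critical threshold).* Let Assumptions 2.1, 2.2 and 3.1 hold, and let the threshold be subcritical. Then the following hold as $\delta\to0$.

(a) For every bounded continuous $\varphi:\mathcal T\times\mathbb R^n\to\mathbb R$,
$$\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\varphi\Big(t_k,\frac{x_k-x^\star_{t_k}}{\sqrt\delta}\Big)\longrightarrow\frac1{T_1-T_0}\int_{\mathcal T}\mathbb E\,\varphi\big(t,\sigma(t)S_tX\,v(t)\big)\,dt$$
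in probability.

(b) The error orthogonal to $v$ is $O(\delta)$, in the sense that
$$\lim_{b\to\infty}\limsup_{\delta\to0}\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\mathbb P\big(\|P(t_k)e_k\|>b\delta\big)=0.$$

(c) For every closed interval $J\subset\mathcal T$ of positive length, with probability tending to one,
$$\max_{t_k\in J}\|e_k\|\ge\frac{1-\alpha M}2\,\min_{J}\frac c\theta .$$

Both theorems are proved in the appendix.

**Remark 4.1** *(Comparison with gradient descent).* In the subcritical regime, the cost gap divided by $\delta$ has the limit law of
$$\frac{c\,(1-\alpha\lambda_1)}{2\alpha\lambda_1}\,S_t^2X^2,$$
whose mean is infinite. The gap of gradient descent is $O(\delta^2)$. So the prediction improves the steady state in neither regime, although it can speed up the transient [1, Lemma 4.1]. Adding a function of $t$ to the cost leaves problem (1) unchanged, but can make $\sigma$ arbitrarily large.

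**Remark 4.2** *(Eigenvector tracking).* By (2) and Theorem 4.2, $\|g_k\|$ has order $\sqrt\delta$, while $Pg_k=O(\delta)$ in the sense of part (b). In the same sense, the angle between $g_k$ and the line $\mathbb Rv(t_k)$ is $O(\sqrt\delta)$. The algorithm therefore tracks the direction of least curvature without evaluating the Hessian. By contrast, the steady-state gradient of gradient descent is parallel to $(I-\alpha H)u$ to first order.

**Remark 4.3** *(Role of the noise).* The noise creates neither the scale $\sqrt\delta$ nor the heavy tail, since both survive as it vanishes. It serves to exclude exceptional trajectories. For instance, (6) has the two-cycle $\pm\sqrt{(1-\alpha)/(2-\alpha)}$, so part (a) fails for some initial points when $\xi_k\equiv1$. We do not prove that it holds for almost every initial point in that case. Our proof uses the full support of the noise.

## 5 Selection of the direction of least curvature

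Freezing $H$ and $c>0$ and letting $\delta\to0$ in (3) leads to the Markov chain
$$z_{l+1}=F_l(H)z_l,\qquad F_l(\nu)=(1-\alpha\nu)(1-\gamma_l\nu),\qquad\gamma_l=\frac{c\,\xi_l}{\|Hz_l\|^2},\tag{10}$$
on $\mathbb R^n\setminus\{0\}$. Almost surely, no $F_l$ vanishes at an eigenvalue of $H$. An eigenline with eigenvalue $\lambda$ is invariant, and the coordinate along it obeys
$$w_{l+1}=(1-\alpha\lambda)\Big(w_l-\frac{c\,\xi_l}{\lambda w_l}\Big).\tag{11}$$

**Lemma 5.1** *(Law and growth rates on an eigenline).* Let Assumption 3.1 hold.

(a) The recursion (9) has a unique stationary law. For lognormal noise, it tends to the point mass at $1$ as the variance tends to zero.

(b) The chain (11) has a unique stationary law $\pi_\lambda$. It is the law of $\sigma_\lambda SX$, where $\sigma_\lambda^2=c(1-\alpha\lambda)/(\alpha\lambda^2)$ and $S$ is stationary for (9).

(c) From every $w_0\neq0$ and for each $\nu\in(0,1/\alpha)$, the average $\ell^{-1}\sum_{l<\ell}\log|F_l(\nu)|$ converges almost surely to a constant $\Lambda_\lambda(\nu)$. This constant is positive for $\nu<\lambda$, zero for $\nu=\lambda$, and negative for $\nu>\lambda$.

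*Proof.* In (9), $S'\ge2\sqrt{\alpha\lambda(1-\alpha\lambda)\xi}$, and $\mathbb E\xi^{-1/2}<\infty$ because the density is bounded. Hence $\mathbb E(1/S_l)$ is bounded along the recursion, and then so is $\mathbb ES_l$. The Krylov–Bogolyubov argument gives a stationary law with $\mathbb E(S+1/S)\le C\,\mathbb E\xi^{-1/2}$.

Lemma 2.1, applied conditionally on $(S,\xi)$, shows that (11) maps the law of $\sigma_\lambda SX$ to that of $\sigma_\lambda S'X$. This law is therefore stationary.

From $w>0$, the next state of (11) has a positive density on $(-\infty,(1-\alpha\lambda)w)$, and symmetrically from $w<0$. So the two-step kernel has a positive density on $\mathbb R$, and the stationary law is unique and ergodic. The law of $S$ is then unique too, because the characteristic function $\operatorname{sech}(\pi\omega/2)$ of $\log|X|$ has no zeros.

As lognormal noise vanishes, the laws of $S$ are tight in $(0,\infty)$. Every limit is invariant under (9) with $\xi=1$. That map strictly decreases $|\log S|$ unless $S=1$, so the limit is the point mass at $1$.

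For (c), the law of $w_1$ is absolutely continuous with respect to $\pi_\lambda$, so the ergodic theorem applies from every starting point. By Lemma 2.1, the limit is
$$\Lambda_\lambda(\nu)=\log(1-\alpha\nu)+\mathbb E\log\Big(1+\frac{\alpha\nu\,\xi}{(1-\alpha\lambda)S^2}\Big).$$
This function is strictly concave on $[0,1/\alpha)$ and vanishes at $0$. It also vanishes at $\lambda$, where it equals $\mathbb E\log(S'/S)$. The signs follow. ∎

**Lemma 5.2** *(There are no other stationary states).* Under Assumption 3.1, every stationary law of (10) is carried by the eigenvectors of $H$.

*Proof.* For $z\ne0$, let $\lambda$ be the smallest eigenvalue in whose eigenspace $z$ has a nonzero component $z'$. Define
$$r(z)=\|H(z-z')\|^2/\|Hz'\|^2.$$
This vanishes exactly on eigenvectors. Along (10), $\lambda$ is almost surely constant. Put $r_l=r(z_l)$. We claim that $\mathbb P(r_l\to0)>0$ from every starting point.

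Let $\mathbb Q$ be the law of the recursion $z_{l+1}=F_l(H)z_l$ with stepsizes $\gamma_l=c\xi_l/\|Hz_l'\|^2$ instead. Under $\mathbb Q$, the component $z'_l$ follows (11). By Lemma 5.1(c), $r_l\to0$ exponentially, $\mathbb Q$-almost surely.

Put $\omega_l=\log(\gamma_l\|Hz'_l\|^2/c)$ and $h_l=\log(1+r_l)$. Given the past, $\omega_l$ has density $p$ under $\mathbb Q$ and density $p(\cdot+h_l)$ under $\mathbb P$. On the first $\ell$ steps, therefore,
$$\frac{d\mathbb P}{d\mathbb Q}=L_\ell=\prod_{l<\ell}Y_l,\qquad Y_l=\frac{p(\omega_l+h_l)}{p(\omega_l)}>0.$$
Since $p$ has bounded variation,
$$\mathbb E_{\mathbb Q}\big[\,|Y_l-1|\ \big|\ \text{past}\big]=\int|p(\omega+h_l)-p(\omega)|\,d\omega\le Ch_l.$$
These conditional means are $\mathbb Q$-almost surely summable. Hence $\sum|Y_l-1|<\infty$ and $L_\ell\to L_\infty>0$, $\mathbb Q$-almost surely. The Lebesgue decomposition along a filtration gives $\mathbb P(A)\ge\mathbb E_{\mathbb Q}[L_\infty1_A]$ for every path event $A$ [17, Section 4.3]. This proves the claim.

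Under a stationary law, Poincaré recurrence gives $\mathbb P(r_0>0,\ r_l\to0)=0$. By the claim, $r_0=0$ almost surely. ∎

Every eigenline carries a stationary law, so the frozen chain alone does not select $v$. The appendix shows that the drift $v^\top u\ne0$ expels the iterates from all the other eigenlines.

## 6 An example

The first test problem of [1] is $f=\frac12(x-2\sin t)^2+x\cos3t$. Here
$$H=1,\qquad u=2\cos t+3\sin3t,\qquad f^\star=2\sin t\cos3t-\tfrac12\cos^23t.$$
Assumption 2.1 holds, and Assumption 2.2 fails only at isolated times. Take $\alpha=1/2$ and $\epsilon=b\delta$. Then $\theta=|u|$ and $\sigma=|\dot f^\star|^{1/2}$, and the algorithm alternates between the two regimes. Where the minimizer is slower than $b$, it is gradient descent, with error approximately $-\delta u$. Where the minimizer is faster than $b$, its error is asymptotically distributed as $(\delta|\dot f^\star|)^{1/2}S_tX$.

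## 7 Conclusion

With arbitrarily small reading noise, the $O(n)$ prediction of [1] has two generic steady states. They are separated by the gradient norm that gradient descent itself attains. One is gradient descent, and the other is a Cauchy-tailed motion along the direction of least curvature. We leave open the critical threshold itself, costs with constant optimal value, and the behavior of almost every noise-free trajectory.

## Appendix

Assumptions 2.1, 2.2 and 3.1 are in force, and $\mathcal F_k$ is the $\sigma$-field generated by $\xi_0,\dots,\xi_{k-1}$.

### A.1 A process that keeps predicting

We treat both regimes together. In the subcritical case, *the process* means (3) itself. In the supercritical case, we modify (3) from time $T_0$ on in two ways:

- The threshold is $\epsilon'=\min\{\epsilon,\Theta\delta\}$, which is still supercritical.
- A step that follows $\ell_0$ consecutive idle steps in $\mathcal K$ is forced to be active.

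For large $\ell_0$, the process has the following properties on $\mathcal K$.

- **(P1)** Whether step $k$ is active is $\mathcal F_k$-measurable. Idle steps have $\|e_k\|\le C\delta$, and active steps have $\|g_k\|\ge\delta^q$.
- **(P2)** At most $\ell_0$ consecutive steps are idle.
- **(P3)** If step $k$ is idle and step $k+1$ is active, then $\|e_{k+1}\|\ge\delta/C$.

Property (P2) holds by Lemma 4.1 or by construction. For a forced step, (P1) and (P3) follow from (8). For an unforced step, (P3) follows from
$$\|e_{k+1}\|\ge\max\{\epsilon/M,\ (1-\alpha M)(\|d_k\|-\epsilon/m)\}$$
and $\|d_k\|\ge\delta/C$, with $\epsilon'$ in place of $\epsilon$ for the modified process.

**Lemma A.1** *(Moment bounds).* For $T_0+\sqrt\delta\le t_k\le T_1$, the process satisfies
$$\mathbb P(k\text{ idle})\le C\sqrt\delta,\qquad\mathbb E\big[1_{k\text{ active}}\|z_k\|^{-1/2}\big]\le C,\qquad\mathbb E\|z_k\|^{1/2}\le C.$$

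*Proof.* On an active step in $\mathcal K$, we have $e^-_{k+1}/\sqrt\delta=y-\xi_ky'$, where
$$y=z_k-d_k/\sqrt\delta,\qquad y'=\sqrt\delta\,a_kg_k/\|g_k\|^2$$
are $\mathcal F_k$-measurable. Consider the event $\|y-\xi_ky'\|\le s$, with $s\le1/4$.

- If $\|z_k\|\le1$, then $\|y'\|\ge1/C$ by (5). The event confines $\xi_k$ to an interval of length $Cs$.
- If $\|z_k\|>1$, then $\|y\|\ge1/2$. The event confines $\log\xi_k$ to an interval of length $Cs$.

Both densities are bounded, so (4) gives
$$\mathbb P(\|z_{k+1}\|\le s\mid\mathcal F_k)\le Cs\qquad\text{on active steps, for all }s>0.\tag{12}$$

After the first $\ell_0$ indices of $\mathcal K$, every idle step lies within $\ell_0$ steps of a transition from active to idle. By (P1) and (12), this has probability at most $C\sqrt\delta$. Next, (12) and (P3) give
$$\mathbb E\big[1_{k\text{ active}}\|z_k\|^{-1/2}\big]\le C+C\delta^{-1/4}\,\mathbb P(k-1\text{ idle})\le C.$$

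Finally, (4) and (5) imply, for all $t_k\le T_1$,
$$\mathbb E\|z_{k+1}\|^{1/2}\le\rho^{1/2}\,\mathbb E\|z_k\|^{1/2}+C+C\,\mathbb E\big[1_{k\text{ active}}\|z_k\|^{-1/2}\big].$$
The initial value and the last term are at most polynomial in $1/\delta$. The last term is bounded after the first $\ell_0+1$ indices of $\mathcal K$. The following order $\delta^{-1/2}$ contraction steps make the polynomial contribution negligible. ∎

### A.2 Expansion of one step

Define
$$\eta_k=v(t_k)^\top e_k/\delta,\qquad\chi_k=P(t_k)e_k/\delta,\qquad W_k=(1+\gamma_k)(1+\|z_k\|).$$
Let $F_k(\nu)=(1-\alpha\nu)(1-\gamma_k\nu)$, with the actual stepsize $\gamma_k$. With $H=H(t_k)$, (3) gives the exact identity
$$e_{k+1}=F_k(H)e_k-(I-\alpha H)\big(d_k+\gamma_k(g_k-He_k)\big)-\alpha\big(\nabla_xf(x^-_{k+1},t_{k+1})-He^-_{k+1}\big).$$
Use (2), the bound $\|e^-_{k+1}\|\le C\sqrt\delta\,W_k$, and the Lipschitz continuity of $H$ and $v$. We obtain
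$$\eta_{k+1}=F_k(\lambda_1)\eta_k+R_k^\parallel,\qquad\chi_{k+1}=F_k(H)\chi_k+R_k^\perp,\qquad|R^\parallel_k|+\|R_k^\perp\|\le CW_k^2.\tag{13}$$
Moreover, uniformly for bounded $W_k$, we have $R_k^\parallel=v^\top R+o(1)$ and $R_k^\perp=PR+o(1)$. Here $R$ is evaluated at $(t_k,z_k,\gamma_k)$ and is given by
$$R(t,z,\gamma)=-(I-\alpha H)\Big(u+\frac\gamma2G[z,z]\Big)-\frac\alpha2G[z^-,z^-],\qquad z^-=(I-\gamma H)z.\tag{14}$$

Define the increments
$$D_k=\log\frac{1+|\eta_{k+1}|}{1+|\eta_k|},\qquad D_k^\perp=\log\frac{1+\|\chi_{k+1}\|}{1+\|\chi_k\|}.$$
Reading (13) forward and backward gives
$$\max\{|D_k|,|D_k^\perp|\}\le C+2\log W_k+\sum_j\max\{0,-\log|1-\gamma_k\lambda_j(t_k)|\}.$$

For the indices of Lemma A.1, the right side is bounded in $L^2$. Indeed, on active steps $\gamma_k\le C\xi_k(1+\|z_k\|^{-2})$, so the lemma controls $\log W_k$. Also, given $\mathcal F_k$, the stepsize $\gamma_k$ is zero or a fixed positive multiple of $\xi_k$. Since $p$ is bounded, $\mathbb P(|1-\gamma_k\lambda_j|\le s)\le Cs$, which controls the sum.

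### A.3 Proof of Theorem 4.2(a) and (b)

We prove both statements for the process of Section A.1, in either regime.

*Step 1: a stationary limit.* Let $U$ be uniform on $\{k:T_0+\sqrt\delta\le t_k\le T_1-\sqrt\delta\}$ and independent of the noise. By telescoping and Lemma A.1, both $\mathbb ED_U$ and $\mathbb ED^\perp_U$ are $O(\delta\log(1/\delta))$.

Consider the random sequence
$$\big(t_{U+l},\,z_{U+l},\,\eta_{U+l},\,\|\chi_{U+l}\|,\,\xi_{U+l},\,D_{U+l},\,D^\perp_{U+l}\big)_{l\ge0},$$
with the third entry in $[-\infty,\infty]$ and the fourth in $[0,\infty]$. Its laws are tight. Take any subsequential limit as $\delta\to0$, realized as an almost sure limit by Skorokhod's theorem, and index it by $l$. It has the following properties.

- It is stationary, since shifting $U$ changes its law by $O(\delta)$ in total variation.
- Its time coordinate $t$ does not depend on $l$ and is uniform on $\mathcal T$.
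- The noise $(\xi_l)_{l\ge0}$ is i.i.d. and independent of $(t,z_0,\eta_0)$.
- By Lemma A.1, $z_l\ne0$ almost surely. By (P1), (2) and (5), $(z_l)$ then solves (10) with $H(t)$ and $c(t)$.
- By the $L^2$ bound, $\mathbb ED_0=\mathbb ED_0^\perp=0$.

By Birkhoff's theorem, the averages of $D_l$ and $D_l^\perp$ converge to limits $\bar D$ and $\bar D^\perp$, each of mean zero.

Since $F_l(\lambda_1)\ne0$, (13) shows that the event $B=\{|\eta_l|<\infty\}$ does not depend on $l$. On $B$, the $D_l$ are the increments of a finite stationary sequence, so $\bar D=0$. Off $B$, we have $D_l=\log|F_l(\lambda_1)|$.

Lemma 5.2, applied conditionally on $t$, gives $z_l=w_l\hat v$. Here $\hat v$ is a random unit eigenvector, chosen as a measurable function of the line $\mathbb Rz_0$. Let $\lambda$ be its eigenvalue. The triple $(t,\hat v,1_B)$ is shift-invariant and independent of the noise. Conditionally on it, $(w_l)$ is therefore the stationary chain (11), with law $\pi_\lambda$. Put $A=\{\lambda>\lambda_1(t)\}$.

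*Step 2: $\mathbb P(A\cap B)=0$.* Suppose otherwise, and condition on $A\cap B$ and on $(t,\hat v)$. Put $\beta=v^\top u\neq0$ and $\tau=v^\top G[\hat v,\hat v]$. By (13) and (14), one step of the stationary chain $(w_l,\eta_l)$ is
$$\begin{aligned}w^-&=(1-\gamma_0\lambda)w_0,&\eta^-&=\eta_0-\beta-\gamma_0\big(\lambda_1\eta_0+\tfrac\tau2w_0^2\big),\\w_1&=(1-\alpha\lambda)w^-,&\eta_1&=(1-\alpha\lambda_1)\eta^--\tfrac{\alpha\tau}2(w^-)^2.\end{aligned}\tag{15}$$

Let $\Pi_\ell=\prod_{l<\ell}F_l(\lambda_1)$. Since $\Lambda_\lambda(\lambda_1)>0$, we have $|\Pi_\ell|\to\infty$. By stationarity, $\eta_\ell/\Pi_\ell\to0$ in probability. Hence
$$\eta_0=-\lim_{\ell\to\infty}\sum_{l<\ell}\frac{v^\top R(t,z_l,\gamma_l)}{\Pi_{l+1}}$$
in probability, so $\eta_0$ is a measurable function of $w_0$ and the noise. But $(w_0,\eta_0)$ is independent of the noise. Therefore $\eta_0=\phi(w_0)$ for some measurable $\phi$, and $\eta_1=\phi(w_1)$ by stationarity.

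Define
$$\psi(y)=\frac{\phi((1-\alpha\lambda)y)+\alpha\tau y^2/2}{1-\alpha\lambda_1}.$$
Then (15) gives $\eta^-=\psi(w^-)$. The pair $(w_0,\gamma_0)$ has an almost everywhere positive density on $\mathbb R\times(0,\infty)$. So for almost every $(w,\gamma)$,
$$\psi((1-\gamma\lambda)w)=\phi(w)-\beta-\gamma\big(\lambda_1\phi(w)+\tfrac\tau2w^2\big).$$
The right side is affine in $\gamma$. Hence, for almost every $w>0$, $\psi$ agrees almost everywhere on $(-\infty,w)$ with an affine function. It follows that $\psi(y)=b_0+b_1y$ almost everywhere on $\mathbb R$.

Comparing coefficients in $\gamma$ gives, for almost every $w$,
$$\phi(w)=b_0+\beta+b_1w,\qquad\lambda b_1w=\lambda_1\phi(w)+\tfrac\tau2w^2.$$
Since $\lambda\ne\lambda_1$, these identities force $\tau=0$, $b_1=0$ and $b_0=-\beta$. Then $\phi=0$, so $\psi=0$ by its definition, and so $b_0=0$. This contradicts $\beta\ne0$.

*Step 3: $\mathbb P(A)=0$.* Off $B$, Lemma 5.1(c) gives $\bar D=\Lambda_\lambda(\lambda_1)$. Together with Steps 1 and 2, this shows that $\bar D>0$ on $A$ and $\bar D=0$ off $A$. Since $\mathbb E\bar D=0$, the event $A$ is null. Thus, given $t$, the limit $(z_l)$ is the ergodic chain on $\mathbb Rv(t)$ whose marginal is the law of $\sigma(t)S_tXv(t)$.

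*Step 4: proof of (a).* Put $\tilde\varphi(t,z)=\varphi(t,z)-\mathbb E\varphi(t,\sigma(t)S_tXv(t))$. This is continuous, because the stationary law of (9) is unique and is tight uniformly in $\lambda\in[m,M]$. For fixed $\ell$,
$$\mathbb E\Big|\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\tilde\varphi(t_k,z_k)\Big|\le\mathbb E\Big|\frac1\ell\sum_{l<\ell}\tilde\varphi(t_{U+l},z_{U+l})\Big|+o(1).$$
By Step 3, the right side converges to the corresponding expectation for the limit chain. That expectation tends to zero as $\ell\to\infty$, by the ergodic theorem.

*Step 5: proof of (b).* Assume $n\ge2$, since otherwise $P=0$. As in Step 1, the event $B^\perp=\{\|\chi_l\|<\infty\}$ does not depend on $l$, and $\bar D^\perp=0$ on it.

Off $B^\perp$, the remainders in (13) are negligible relative to $\|\chi\|$ over any fixed number of steps. Since $\chi_k\perp v(t_k)$, passing to the limit gives
$$\sum_{l<\ell}D_l^\perp\le\max_{j\ge2}\sum_{l<\ell}\log|F_l(\lambda_j)|.$$
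By Step 3 and Lemma 5.1(c), $\bar D^\perp\le\max_{j\ge2}\Lambda_{\lambda_1}(\lambda_j)<0$ off $B^\perp$. Since $\mathbb E\bar D^\perp=0$, we get $\mathbb P(B^\perp)=1$. This holds for every subsequential limit, so $\|\chi_U\|$ is tight as $\delta\to0$. This is (b). ∎

### A.4 Visits to the gradient descent lag

**Lemma A.2** *(Landing).* Fix $r>0$ and an interval $J\subset\mathcal T$ of positive length. With probability tending to one, the process has an index $k$ with
$$t_k\in J,\qquad\|e_k/\delta-\bar\zeta(t_k)\|\le r,\qquad1\le\xi_k\le2.$$

*Proof.* Call $k$ *good* if $1/b\le\|z_k\|\le b$ and $\|\chi_k\|\le b$. We claim that for each $b$ there are $L$ and $p_0>0$, independent of $\delta$, with the following property. From a good index in the first half of $J$, the required event occurs within $L$ steps with conditional probability at least $p_0\sqrt\delta$.

The claim implies the lemma. By Lemma A.1 and Step 5, for large $b$ at least half of the indices in the first half of $J$ are good, with probability as close to one as we wish. Successive good indices more than $L$ apart then provide at least $1/(C\delta)$ trials. The probability that so many trials occur and all fail is at most $(1-p_0\sqrt\delta)^{1/(C\delta)}$, which tends to zero.

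To prove the claim, fix $t\in\mathcal T$, and write $w=v^\top z$ and $\bar\chi=P\bar\zeta$. Start from a good index and take a bounded number of steps with bounded stepsizes. By (13) and (14), the limiting dynamics at time $t$ is
$$w'=F(\lambda_1)w,\qquad\chi'=F(H)\chi+\alpha H\bar\chi+O\big((1+\gamma)^2w^2\big).\tag{16}$$

*A nominal sequence of stepsizes.* First drop the last term of (16) and start at $\chi=\bar\chi$. Let $\nu_1,\dots,\nu_d$ be the distinct eigenvalues other than $\lambda_1$. The component of $\chi$ in the $\nu_j$-eigenspace is $y_j$ times that of $\bar\chi$, where $y_j'=F(\nu_j)y_j+\alpha\nu_j$ and initially $y_j=1$. Apply the block of stepsizes
$$\Gamma,\quad\frac{1-s_1/\Gamma}{\nu_1},\quad\dots,\quad\frac{1-s_d/\Gamma}{\nu_d},\quad\frac1{\lambda_1}.$$
As $\Gamma\to\infty$, the product of all the multipliers $F(\nu_j)$ tends to
$$-s_j\nu_j(1-\alpha\nu_j)^{d+2}\Big(1-\frac{\nu_j}{\lambda_1}\Big)\prod_{i\ne j}\Big(1-\frac{\nu_j}{\nu_i}\Big),$$
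which is a nonzero multiple of $s_j$. The other terms in the final $y_j$ do not contain the first multiplier, so their limits do not depend on $s_1,\dots,s_d$.

Choose the $s_j$ so that every final $y_j$ tends to $1$. Then fix $\Gamma$ so large that the block ends within $r/8$ of $\bar\chi$, all its stepsizes are positive, and only the last equals $1/\lambda_1$.

Now precede the block by $N$ zero stepsizes. In (16), these drive $(w,\chi)$ to $(0,\bar\chi)$ as $N\to\infty$, uniformly over good states. Fix $N$ so that the full dynamics (16) ends with $\|\chi-\bar\chi\|\le r/4$. Before the last step, $|w|$ stays between two positive constants.

*Probability of following the sequence.* By continuity, there is $h>0$ with the following property for small $\delta$. If the starting time is within $h$ of $t$, and every stepsize is within $h$ of its nominal value, then the actual process ends with $\|\chi-\bar\chi\|\le r/2$, and $|w|$ stays between two positive constants before the last step.

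All these steps are then active, and each $\gamma_k$ is $\xi_k$ times an $\mathcal F_k$-measurable factor bounded above and below. Its conditional density is therefore bounded below on compact subsets of $(0,\infty)$. So the steps before the last one follow the nominal sequence to within $h$ with probability at least $1/C$.

At the last step, (13) reads
$$\eta_{k+1}=(1-\alpha\lambda_1)(1-\gamma_k\lambda_1)\,w_k/\sqrt\delta+O(1).$$
By the intermediate value theorem, $\eta_{k+1}$ equals $(v^\top\bar\zeta)(t_{k+1})$ for some stepsize within $\delta^{1/4}$ of $1/\lambda_1(t_k)$. This stepsize is within $h/2$ of its nominal value if the starting time is close enough to $t$.

The map $\gamma_k\mapsto\eta_{k+1}$ is Lipschitz with constant $\|g_k\|/\delta\le C/\sqrt\delta$. Hence an interval of stepsizes of length $\sqrt\delta/C$ brings $\eta_{k+1}$ within $r/2$ of its target. This interval has conditional probability at least $\sqrt\delta/C$. The next noise variable lies in $[1,2]$ with fixed positive probability.

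This proves the claim for starting times near $t$. Finitely many such neighborhoods cover $\mathcal T$. ∎

**Proof of Theorem 4.2(c).** Apply Lemma A.2 with a small $r$, on an interval inside the interior of $J$. At the resulting index,
$$\big|\,\|g_k\|/\delta-\theta(t_k)\big|\le Mr+o(1).$$
The step is active, since the threshold is subcritical. Its prediction has length
$$\frac{\delta\xi_ka_k}{\|g_k\|}\ge\frac{c(t_k)}{\theta(t_k)+Mr}-o(1).$$
Since $e_k$ and $d_k$ are $O(\delta)$, the claim follows from (4). ∎

**Proof of Theorem 4.1.** Apply Lemma A.2 to the modified process, with $J=[T_0,(T_0+T)/2]$ and a small $r$. By (7) and supercriticality, the gradient norm stays below $\epsilon'$ from the landing index until a step is forced. Hence, with probability tending to one, the modified process completes a run of $\ell_0$ idle steps in $\mathcal K$ before time $T$.

Drive (3) with the same noise. There are two cases.

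- If $\epsilon'=\epsilon$, the two processes agree until the first such run is complete. By Lemma 4.1(a), (3) is then idle on the rest of $\mathcal K$.
- If $\epsilon'<\epsilon$, they agree until the first idle step of (3) in $\mathcal K$. This step comes no later than the first idle step of the modified process. Since $\epsilon>\Theta\delta$, all later steps of (3) are idle.

In both cases, (3) is idle throughout $[T,T_1]$. ∎
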